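# Approximating makespan and maximum machine cost simultaneously: a barrier above 2 and an approximation scheme

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the scheduling of jobs on identical parallel machines when each assignment of a job to a machine has a cost. The two objectives are the makespan and the maximum cost incurred by a machine. Either one alone can be approximated within a factor of 2. We show that, for arbitrary costs, it is NP-hard to approximate both within $2+\delta$, for some constant $\delta>0$. Given a deadline and a budget per machine that can be met together, we find in polynomial time a schedule within factors $2+t$ and $3-t$ of them, for any rational $t\in[0,1]$, with no loss in total cost. This lowers the common factor from 3 to $5/2$. For costs of the form $c_{ij}=a_iw_j+b_j$, which include additive and product costs, we approximate both objectives within $1+\varepsilon$ in polynomial time for every fixed $\varepsilon>0$.

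*Keywords:* Bi-criteria scheduling; Makespan; Maximum machine cost; Inapproximability; Approximation scheme

## 1. Introduction

A schedule often has to satisfy two parties. The customers want the work to be finished early, and the service providers want none of their machines to carry too large a cost. Consider a firm whose plants each have an operating budget and whose orders share a delivery date. An order uses up both time and money at the plant that receives it, and a good way of sharing the time may be a poor way of sharing the money.

Leung, Lee, and Pinedo (2012) studied the complexity of scheduling with machine assignment costs. Lee et al. (2014) paired the total completion time or the makespan with the total or the maximum machine cost. One of the four resulting problems is polynomially solvable, and they designed heuristics for two others under identical, additive and product costs. Further results on these two are given by Kononov, Kovalyov, and Lin (2019), by Li (2026) and, for additive costs, in arXiv:2612.24013. The fourth pair is the makespan with the maximum machine cost. Lee et al. (2014) left it open, pointing only to a working paper on a special case.

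This fourth problem puts two capacity constraints on every machine. With one constraint per machine, Lenstra, Shmoys, and Tardos (1990) obtained the factor 2, and Shmoys and Tardos (1993) showed that a bound on the total cost can be added at no loss. It is natural to ask whether a bound on the cost of each machine can also be added at no loss.

Two lines of research bear on this question. The first allows arbitrary dependence on the machine. With $d$ constraints per machine, the factors $d+1$ (Azar & Epstein, 2005) and $O(\log d/\log\log d)$ (Harris & Srinivasan, 2019) are attainable. For $d=2$, the best bounds we know of are 3 from above and 2 from below. The lower bound is a direct adaptation of the reduction of Lenstra et al. (1990).

The second line restricts the dependence on the machine. Approximation schemes exist for a fixed number of resources on identical machines (Chekuri & Khanna, 2004), which covers identical costs, and for one resource on machines of different speeds (Hochbaum & Shmoys, 1988). Neither covers product costs, where the machines agree in one resource and differ by unbounded factors in the other.

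In this paper we answer the question in the negative: unless P = NP, the common factor is strictly larger than 2 (Theorem 1). We also show that it is at most $5/2$ when the deadline and the budget are given (Theorem 2). We do not determine its exact value. For a class containing all three cost functions of Lee et al. (2014), we obtain an approximation scheme with the number of machines part of the input (Theorem 3).

Section 2 states the problem. Section 3 treats arbitrary costs, and Section 4 presents the approximation scheme. Section 5 compares the results and lists what remains open.

## 2. Problem description

There are $n$ jobs to be scheduled without preemption on $m$ identical machines. Job $j$ has processing time $p_j$ and costs $c_{ij}$ on machine $i$. The data are nonnegative integers, although we rescale them freely. The *time* and the *cost* of a machine are the sums over its jobs. We write $C_{\max}$ for the largest time, $MMC$ for the largest cost, and $TMC$ for the sum of the costs.

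We consider two types of cost functions:

(i) arbitrary $c_{ij}$, and

(ii) $c_{ij}=a_iw_j+b_j$, with $a_i,w_j,b_j\ge0$.

Type (ii) contains the functions $c_j$, $a_i+c_j$ and $a_i\times c_j$.

In the problem LEX$(C_{\max},MMC)$, let $C^*_{\max}$ be the minimum makespan, and let $MMC^*$ be the minimum of $MMC$ among the schedules attaining it. An $(\alpha,\beta)$-*approximation* returns a schedule with $C_{\max}\le\alpha C^*_{\max}$ and $MMC\le\beta\, MMC^*$.

A $(T,B)$-*schedule* is one with $C_{\max}\le T$ and $MMC\le B$. An $(\alpha,\beta)$-*test* takes $T,B>0$ and either returns an $(\alpha T,\beta B)$-schedule or correctly reports that no $(T,B)$-schedule exists.

A test with $\beta\le3$ gives a $(\rho\alpha,\beta)$-approximation, where $\rho$ is the ratio of any algorithm for $P\|C_{\max}$. Indeed, let $T$ be the makespan found by that algorithm. By bisection over $B\in\{1/4,1,2,\dots\}$, find a successful value that is the first in this list or whose predecessor fails. Then either $B\le MMC^*$, or $B=1/4$ and the returned schedule has cost zero. One may take $\rho=1+\varepsilon$ (Hochbaum & Shmoys, 1988).

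## 3. Arbitrary assignment costs

In the constructions of this section, a job of *type* $(p,c)$ has processing time $p$. It costs $c$ on its *eligible* machines and 3 on all others.

### 3.1. A lower bound above 2

We use two gap problems. The first is bounded three-dimensional matching. An instance has disjoint sets $X,Y,Z$ of size $\nu$ and $\mu\le3\nu$ triples, with each element in one, two or three triples. Petrank (1994) showed that, for some constant $\gamma\in(0,1)$, it is NP-hard to distinguish instances with a perfect matching from those in which every matching has size at most $(1-\gamma)\nu$.

The second is a bounded form of the set cover result of Lund and Yannakakis (1994). Its standard derivation is in Appendix A.

**Lemma 1.** *For every constant $C\ge1$ there is a constant $D$ for which the following is NP-hard. Given an integer $k$ and a set system in which each set has at most $D$ elements and each element lies in between 1 and $D$ sets, distinguish the case that $k$ sets cover all elements from the case that every cover has more than $Ck$ sets.*

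The matching problem forces many machines to have time or cost at least 2. To go above 2, we force a little additional work onto one of these machines. A good schedule avoids this work by setting aside a few machines for it, but choosing those machines requires a small set cover.

**Theorem 1.** *There is a constant $\delta>0$ such that it is NP-hard to distinguish instances that have a $(T,B)$-schedule from those that have no $((2+\delta)T,(2+\delta)B)$-schedule. Unless P = NP, the problem LEX$(C_{\max},MMC)$ with arbitrary costs has no polynomial time $(2+\delta,2+\delta)$-approximation.*

**Proof.** Let $C=48/\gamma$, take $D$ from Lemma 1, and put
$$\delta=(\gamma/48)^D/D^2 .$$
Reduce one instance of satisfiability to both gap problems, so that both answers are yes or both are no. We take $T=B=1$.

A *block*, modeled on the construction of Lenstra et al. (1990), has one machine for each triple and the following *main* jobs:

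- one job of type $(1,0)$ for each element of $Y$;
- one job of type $(0,1)$ for each element of $Z$;
- $h-1$ dummy jobs of type $(1,1)$ for each element of $X$ that lies in $h$ triples.

Each main job is eligible on the machines of its block whose triples contain its element.

Create one block for every set of the set system. Add $k\mu$ *spare* machines, on which all main jobs are eligible. Finally, consider an element $e$ of the set system that lies in $d$ sets. For each of the $\mu^d$ ways of choosing one machine from each of these $d$ blocks, create a *tiny* job that is eligible on just the chosen machines. Its processing time and its cost both equal $\mu^{1-d}/D$. The instance has polynomial size because $d\le D$.

*Case 1: both answers are yes.* The main jobs of a block fit on its machines with time and cost 1. Each triple of the perfect matching takes its two element jobs, and each other triple takes a dummy job. Move the main jobs of the blocks in the cover to the spare machines, in the same arrangement. Put every tiny job on an eligible machine in one of the emptied blocks. A machine is eligible for tiny jobs of total size $1/D$ for each element of its set, so it receives at most 1. Thus $C^*_{\max}=MMC^*=1$.

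*Case 2: both answers are no.* Suppose that a $(2+\delta,2+\delta)$-schedule exists. All its jobs are on eligible machines. Call a machine of a block *full* if it has two main jobs of time 1 or two main jobs of cost 1. The tiny jobs on a full machine have total size at most $\delta$.

Consider a block that has $f$ full machines and sends $g$ main jobs to spare machines. Delete these $g$ jobs and the main jobs on its full machines. At most four main jobs are eligible on a machine of the block, so the number deleted is $r\le g+4f$. Write $r=r_X+r_Y+r_Z$ according to their types.

There are now $\nu+r_X$ machines without a dummy job. They hold the remaining $2\nu-r_Y-r_Z$ element jobs, with at most one of each type per machine. Hence at least $\nu-r$ of them hold both types. Their triples are disjoint in $Y$ and $Z$, and discarding at most $r_X$ of them makes them disjoint in $X$. Therefore $\nu-2r\le(1-\gamma)\nu$, which gives
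$$g+4f\ge\gamma\nu/2. \tag{1}$$

Call the block *relieved* if $g\ge\gamma\nu/4$. A spare machine holds at most four main jobs, so the number of relieved blocks is at most
$$\frac{4k\mu}{\gamma\nu/4}\le Ck .$$
Their sets therefore miss some element $e$. By (1), each of the $d$ blocks whose sets contain $e$ has more than $\gamma\nu/16\ge\gamma\mu/48$ full machines.

Consequently, the tiny jobs of $e$ that are eligible only on full machines have total size greater than $(\gamma/48)^d\mu/D$. They lie on at most $d\mu$ machines. Some full machine thus receives more than $(\gamma/48)^d/(dD)\ge\delta$, a contradiction. □

### 3.2. An upper bound of 5/2

The algorithm of this subsection also allows machine dependent processing times $p_{ij}$. Given $T$ and $B$, discard the pairs with $p_{ij}>T$ or $c_{ij}>B$. Let $P$ be the largest remaining processing time, which we may assume to be positive. On the remaining pairs, define LP$(T,B)$ by
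$$\min\sum_{i,j}c_{ij}x_{ij}\quad\text{subject to}\quad\sum_i x_{ij}=1,\quad\sum_jp_{ij}x_{ij}\le T,\quad\sum_jc_{ij}x_{ij}\le B,\quad x\ge0 .$$

We use iterative relaxation (see Lau, Ravi, & Singh, 2011). Deleting one constraint at a time gives the pairs $(2,3)$ and $(3,2)$. The additional step here is to replace both constraints of a machine by the requirement that it give up one job from a suitable set.

For a solution $x$, let $F_i=\{j:0<x_{ij}<1\}$ and $D_i=\sum_{j\in F_i}(1-x_{ij})$. Define
$$E_i=\sum_{j\in F_i}(1-x_{ij})p_{ij}-(1+t)P,\qquad E'_i=\sum_{j\in F_i}(1-x_{ij})c_{ij}-(2-t)B .$$

**Algorithm A1**$(T,B,t)$

(1) If LP$(T,B)$ is infeasible, report that no $(T,B)$-schedule exists.

(2) Find an optimal vertex $x$ of the current program and permanently fix its integral variables. If $x$ is integral, return it.

(3) Apply one of the following rules to some machine $i$, and go to Step 2.

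- (a) Suppose it has both its time and cost constraints, and $D_i\le2$. If $E_i\le0$, delete the time constraint. Otherwise, if $E_i'\le0$, delete the cost constraint. Otherwise, replace both by the *count constraint* $\sum_{j\in G}x_{ij}\le|G|-1$, where $G=\{j\in F_i:p_{ij}\ge E_i,\ c_{ij}\ge E'_i\}$.
- (b) If it has only a time constraint or only a cost constraint, and $D_i\le1$, delete that constraint.
- (c) If it has a count constraint containing a variable fixed at 0, delete that constraint.

The analysis rests on the following lemma.

**Lemma 2.** *The current solution satisfies the count constraint introduced by rule (a).*

**Proof.** Scale so that $P=B=1$, and give job $j\in F_i$ the mass $1-x_{ij}$. We must show that $G$ has mass at least 1. Write $D_i=1+u$, so that $0<E_i\le u-t\le1$.

Let $b$ be the mass of the jobs with $p_{ij}<E_i$. We claim that $b\le u-t$. This is clear if $b=0$. Otherwise $1+t+E_i<(1+u-b)+bE_i$, and so
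$$b(1-E_i)<u-t-E_i\le(u-t)(1-E_i),$$
which proves the claim. The same argument with $1-t$ in place of $t$ shows that the jobs with $c_{ij}<E_i'$ have mass at most $u-1+t$. Hence $G$ has mass at least $1+u-(2u-1)\ge1$. □

**Theorem 2.** *For every rational $t\in[0,1]$, Algorithm A1 runs in polynomial time. If a $(T,B)$-schedule exists, it returns a schedule with*
$$C_{\max}\le T+(1+t)P\le(2+t)T,\qquad MMC\le(3-t)B,$$
*whose total cost is at most that of every $(T,B)$-schedule. Moreover, the factor 3 at $t=0$ and at $t=1$ is tight relative to LP$(T,B)$, even for machine independent processing times.*

**Proof.** We first show that a rule applies whenever $x$ is fractional. Let $k_i$ be the number of constraints of machine $i$, and let the sums below range over machines with $F_i\neq\emptyset$. The columns of the fractional variables are linearly independent, so their number is at most the number of fractional jobs plus $\sum_ik_i$. Their number also equals the number of fractional jobs plus $\sum_iD_i$. Thus
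$$\sum_iD_i\le\sum_ik_i. \tag{2}$$

If no rule applies, then $D_i\ge1=k_i$ for each of these machines that has a count constraint, and $D_i>k_i$ for each of the others. By (2), all of them have count constraints. The fractional variables then form a vertex of a bipartite transportation polytope with integer data, which is impossible.

Each rule reduces the number of constraints, so at most $2m$ rules are applied. By Lemma 2 the current solution stays feasible, and hence the total cost never increases.

Consider a moment at which machine $i$ loses its time constraint. Even if it later receives all of $F_i$, its time is at most $T+\sum_{j\in F_i}(1-x_{ij})p_{ij}$. Under rule (b), this is at most $T+P$. Under rule (a), it equals $T+(1+t)P+E_i$. If $E_i>0$, the count constraint ensures that some job of $G$ goes elsewhere, which saves at least $E_i$. The same reasoning bounds the cost by $B+(2-t)B$.

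For tightness, fix $k\ge2$ and $T=B=1$. Take $k$ *root* jobs of type $(1,1)$, each with $k$ chains of machines. For every $f\in\{1,\dots,k\}^k$ and every root $v$, put a *test* machine $M(f,v)$, followed by a *link* machine, in chain $f_v$ of root $v$. A root is eligible on the first machine of each of its chains. The other jobs are as follows.

- Every machine except the last in its chain has a *resident* job, eligible there and on the next machine. Its type is $(1,0)$ on a test machine and $(1,1)$ on a link machine.
- For each $f$, there is a job of type $(0,1)$ eligible on $M(f,1),\dots,M(f,k)$.
- Every test machine has a job of type $(0,1-2/k)$ that is eligible only there.

Take two copies of this construction, and one more machine on which all roots and residents are eligible. Give every machine a job of type $(\tau,0)$ that is eligible only there, with $\tau>0$ sufficiently small.

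To solve LP$(1,1)$, split each root evenly among its chains and each job of type $(0,1)$ evenly among its machines. Move a fraction $1/k$ of each resident forward. Then scale the fractions of the roots and residents by $1-\tau$ and put the remainders on the extra machine.

In a schedule with $C_{\max}\le2$ and $MMC<3$, each machine holds at most one root or resident. One copy therefore does not use the extra machine. In that copy, each root $v$ enters some chain $f_v$ and pushes all its residents forward. Every $M(f,v)$ then holds a job of type $(1,1)$, so the job belonging to $f$ creates a cost of $3-2/k$. Exchanging the two entries of every type gives the example for $t=1$. □

When $p_{ij}=p_j$, we have $P\le C^*_{\max}$. The search of Section 2 therefore gives a $(\rho+1+t,\,3-t)$-approximation for LEX$(C_{\max},MMC)$, and in particular a $(5/2+\varepsilon,\,5/2)$-approximation.

## 4. The special case $c_{ij}=a_iw_j+b_j$

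We call $w_j$ the *weight* of job $j$. As in Hochbaum and Shmoys (1988), we sweep over the machines in increasing order of $1/a_i$. The difficulty is that a job with small $p_j$ and $b_j$ matters at two scales. Its weight determines the first machines that can take it. Its weight relative to $p_j$ and $b_j$ determines the machines on which those two quantities begin to count. The scales may be far apart, so the sweep cannot afford to remember all such jobs.

We therefore distribute these jobs among boxes and let the sweep see only the loads of the boxes. A second recursion finds the distribution. It works with intervals and deadline orders, in the manner of Baptiste (1999).

### 4.1. Levels, boxes and plans

Scale so that $T=B=1$. We may assume that $p_j,b_j\le1$. Let $\varepsilon\le1/16$ be a power of $1/2$, and let $K=\varepsilon^{-3}$. A *standard number* has the form $k2^z$ with integers $z$ and $1/\varepsilon\le k<2/\varepsilon$.

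**Round Data**

(1) Raise each $a_i$ to at least $\varepsilon/(1+\sum_jw_j)$, and then each $w_j$ to at least $\varepsilon/(n\max_ia_i)$.

(2) Raise $p_j$ and $b_j$ to at least $\varepsilon/n$. Then raise the smaller of the two to at least $\varepsilon$ times the larger.

(3) Round $w_j$, $p_j$ and $b_j$ down to standard numbers.

Step 1 adds at most $2\varepsilon$ to a machine in a $(1,1)$-schedule, and Step 2 adds at most $4\varepsilon$. Such a schedule thus becomes a $(1+6\varepsilon,1+6\varepsilon)$-schedule. Conversely, the original times and costs are at most $1+\varepsilon$ times the new ones. From now on we use the new data.

The *level* of $y>0$ is $\lfloor\log_Ky\rfloor$. Put $q_j=\max\{p_j,b_j\}$, and let $g_i$, $r_j$ and $s_j$ be the levels of $1/a_i$, $w_j$ and $w_j/q_j$. Order the machines by level. The definitions give
$$r_j\le g_i-2\ \Rightarrow\ a_iw_j<1/K,\qquad r_j\ge g_i+2\ \Rightarrow\ a_iw_j>K, \tag{3}$$
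$$s_j\ge g_i+2\ \Rightarrow\ q_j<a_iw_j/K,\qquad s_j\le g_i-2\ \Rightarrow\ a_iw_j<q_j/K. \tag{4}$$

A job is *long* if $s_j\le r_j+5$, in which case $q_j>K^{-6}$. Otherwise it is *short*, and $q_j<K^{-5}$. For a short job, put $e_j=s_j-3\ge r_j+3$.

**Boxes.** We work in the smallest range of levels containing all $r_j$, $e_j$, $g_i-2$ and $g_i+1$. Its length is polynomial in the input length. There are two kinds of boxes.

- Each standard number $w$ with level in this range has a *weight box* of that level. Its *owners* are the short jobs of weight $w$.
- Each pair $(p_j/w_j,\,b_j/w_j)$ that occurs among short jobs has a *ratio box* of level $e_j$. Its owners are the short jobs with that pair.

A short job $j$ is a *guest* of every box whose level lies in $[r_j+3,e_j-3]$. A box is *admissible* for its owners and its guests.

Number the boxes $1,\dots,H$ in order of level. Let $L_j$ and $R_j$ be the weight box and the ratio box owned by $j$. Since $\min\{p_j,b_j\}\ge\varepsilon q_j/2$ and the data are standard, any three consecutive levels contain at most $\Delta$ boxes, where $\Delta$ depends only on $\varepsilon$. Hence
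$$\text{all boxes admissible for $j$ lie in }[L_j,R_j],\text{ and all boxes in }[L_j+\Delta,R_j-\Delta]\text{ are admissible.} \tag{5}$$

**Pieces.** Let $N=H(1+n/\varepsilon)$. Represent each short job $j$ by $N-H$ *pieces* of weight $w_j/N$. They inherit $L_j$, $R_j$ and the admissible boxes of $j$. Number all pieces in nondecreasing order of $R_j$, with those of one job consecutive.

A *placement* puts every piece in an admissible box. The *load* of a box is the weight it receives. An *inversion* is a pair of pieces $u<u'$ such that $u$ is in a later box than $u'$ and the box of each is admissible for the other.

**Items.** An *item* has a weight $w$ and values $p$ and $b$, as a job does. Every long job is an item, *born* at level $r_j$. A box of load $\lambda$ produces $\lceil\lambda/w\rceil$ identical items of weight $w$, born at the level of the box:

- For a weight box, $w$ is its standard number and $p=b=0$.
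- For a ratio box, $(p/w,b/w)$ is its pair and $\max\{p,b\}=\eta$, where $\eta=\varepsilon/(nK^4)$.

For an item other than a weight item, let $s$ be the level of $w/\max\{p,b\}$. Its *reduced cost* on machine $i$ is $b$ if $s\le g_i-2$. In every other case, the reduced cost of an item is $a_iw+b$.

A *plan* is a placement together with an assignment of all items to machines such that:

(i) an item born at level $\ell$ is on a machine of level at least $\ell-1$;

(ii) a weight item born at level $\ell$ is on a machine of level at most $\ell+4$;

(iii) every machine has time and reduced cost at most $1+9\varepsilon$.

**Lemma 3.** *If the original instance has a $(1,1)$-schedule, then there is a plan without inversions.*

**Proof.** Take the corresponding schedule of the rounded instance. By (3), a job $j$ on a machine of level $g$ has $r_j\le g+1$. Leave the long jobs where they are. For a short job, consider three cases.

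- If $g\le r_j+4$, put it in box $L_j$.
- If $r_j+5\le g\le e_j-1$, put it as a guest in the weight box of $K^{g-2}$.
- Otherwise $g\ge e_j$, and we put it in box $R_j$.

Give each machine just enough items of each box to cover the weight it sent there. Conditions (i) and (ii) hold. The first case needs no rounding. The second adds at most $a_iK^{g-2}\le\varepsilon$ to the cost of the machine. The third adds at most $n$ items, each with $p,b\le\eta$ and $a_iw<\eta K^{s+1-g}\le\eta K^4$, for a total of at most $2\varepsilon$. So (iii) holds. If the loads of the boxes are later reduced, we simply remove items.

Now allow jobs to be split among admissible boxes, keeping the load of every box fixed. Number the short jobs in the order of their pieces, and let $y_{jv}$ be the weight of job $j$ in box $v$. Choose $y$ to maximize $\sum_{j,v}j\,v\,y_{jv}$. Suppose that $j<j'$, $v>v'$ and $y_{jv},y_{j'v'}>0$, and that both boxes are admissible for both jobs. Exchanging equal small weights would increase the sum, so this does not occur.

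Put $\lfloor Ny_{jv}/w_j\rfloor$ pieces of $j$ in box $v$. This gives at least $N-H$ pieces. Keep exactly $N-H$, numbered in the order of their boxes. No load has increased, and there is no inversion. □

**Lemma 4.** *Any plan can be turned in polynomial time into a $(1+O(\varepsilon),1+O(\varepsilon))$-schedule.*

**Proof.** By (4), the true cost of the items on a machine is at most $1+9\varepsilon+2(1+9\varepsilon)/K\le1+10\varepsilon$.

Let each piece stand for a fraction $1/(N-H)$ of its job. This distributes every short job completely and multiplies the loads by $1+\varepsilon/n$. We transfer the fractions from the boxes to the machines.

*Ratio boxes.* Spread the contents evenly over the items of the box. Suppose that its owners have $s_j=s$. Both entries of its pair exceed $(\varepsilon/2)K^{-s-1}$, whereas a guest has $q_j/w_j\le K^{-s-3}$. So the contents of an item exceed its $w$, $p$ and $b$ by a factor of at most $1+\varepsilon$.

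*Weight boxes.* Consider a nonempty box of level $\ell$ with $k$ items of weight $w$. Its load was at most $nw$, so it is now at most $(k+\varepsilon)w$. Let $\sigma$ be the sum of the fractions of its owners in the box. Declare $\lfloor\sigma\rfloor\le k$ items to be *slots*, and fill each with owner fractions that sum to 1. Put guests of weight at most $w$ in each other item. Put the remaining guests, of weight at most $\varepsilon w$, on the machine of any one item.

Every job in this box has $s_j\ge\ell+6$. By (ii) and (4), it satisfies $q_j<a_iw_j/K$ on each machine concerned. Thus the values $p_j$ and $b_j$ coming from weight boxes add $O(1/K)$ to a machine, whichever owners finally occupy the slots.

If $\sigma$ is not an integer, owner fractions with sum less than 1 remain. Some owner is then partly in another box. That box has level at least $\ell+3$ and produces an item, so by (i) there is a machine of level at least $\ell+2$. Put the remaining fractions on the first such machine, say $i$.

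We bound what machine $i$ receives in this way. The weight box has an item on a machine with level in $[\ell-1,\ell+4]$. Hence either $g_i\in[\ell+2,\ell+4]$, or the machine preceding $i$ has level in $[\ell-1,\ell+1]$. For a given $i$, this leaves at most six values of $\ell$. Each level has $\varepsilon^{-1}\log_2K\le3\varepsilon^{-2}$ weight boxes, and by (3) each box contributes time and cost at most $2/K$. The total is at most $36\varepsilon$.

*Rounding.* We now have a fractional schedule with times and costs $1+O(\varepsilon)$. Every fraction outside a slot has $r_j\le g_i-2$, so its whole job has time and cost at most $2/K$ on that machine.

On the support of this assignment, form a linear system with one equation for each short job and a bound of 1 for each slot. For each machine, bound the time and the cost of its fractions outside slots by their present values. Take a vertex of this system.

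Any $h$ split jobs have at least $2h$ linearly independent columns, which must meet at least $h$ rows other than their job equations. By Hall's theorem, the split jobs can be matched to distinct such rows. Assign them accordingly. A slot matched to a split job contains no unsplit job. Each machine receives at most two split jobs outside its slots, which adds at most $4/K$. □

### 4.2. Finding a plan

We first describe the sweep for given loads. Go through the levels in increasing order. At level $\ell$, open its boxes one at a time, release the long jobs born there, and then fill the machines of level $\ell-1$ one at a time, subject to (ii) and (iii). The *state* is the multiset of waiting items. We forget the weight of an item once $s\le\ell-3$, since it no longer affects any reduced cost. We reject a state that contains a weight item born before level $\ell-5$.

The number of different items that can occur in a state at a given level depends only on $\varepsilon$. Indeed, the pairs $(p,b)$ take a bounded number of values, and every item whose weight is remembered was born in $[\ell-7,\ell]$. The total number of items is polynomial, and so the number of states is polynomial.

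Let the *state at $v$* be the state just before box $v+1$ is opened, or the final state if $v=H$. Given the loads of boxes $x+1,\dots,y$, a graph search decides whether one state at $x$ can lead to another at $y$.

The loads also take polynomially many values. A job admissible for a box of level $\ell$ has $r_j\le\ell\le s_j$ and $q_j\ge\varepsilon/(2n)$. Therefore
$$\varepsilon K^\ell/(2n)\le w_j<K^{\ell+1}.$$
Since these weights are standard, the weights of their pieces are multiples of a common unit of size at least $\varepsilon^2K^\ell/(8nN)$. Call a vector $z$ indexed by the boxes *sparse* if it has at most $6\Delta$ nonzero entries, each a multiple of the unit of its box and at most $nK^{\ell+1}$ in absolute value. There are polynomially many sparse vectors.

For a piece $u$, let $t_u=\min\{L_u+\Delta,H\}$. For $0\le x<y\le H$, define
$$U(x,y,h)=\{u\le h:\ x<t_u\le y\}.$$
A *record* $(x,y,h,z,Q,Q')$ certifies the existence of two things. The first is a placement of $U(x,y,h)$. The second is a choice of loads for the boxes in $(x,y]$ under which the sweep can lead from state $Q$ at $x$ to state $Q'$ at $y$. The vector $z$ is the load vector of the placement minus the chosen loads, the latter being zero outside $(x,y]$. We store only records in which $z$ is sparse.

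**Algorithm A2**$(T,B,\varepsilon)$

(1) Call **Round Data**, and construct the boxes and the pieces.

(2) Find all records with $h=0$ and sparse $z$ by means of the sweep.

(3) For each piece $h$ in increasing order, and for all $x<y$, do the following in every possible way.

- (a) Take a record $(x,y,h-1,z,Q,Q')$. Alternatively, take two records $(x,v,h-1,z',Q,Q'')$ and $(v,y,h-1,z'',Q'',Q')$, and let $z=z'+z''$.
- (b) If $x<t_h\le y$, add the weight of piece $h$ to the entry of $z$ at an admissible box.
- (c) If $z$ is sparse, store $(x,y,h,z,Q,Q')$.

(4) Let $\bar h$ be the number of pieces. If $(0,H,\bar h,0,\emptyset,\emptyset)$ is stored, recover a plan and apply Lemma 4. Otherwise, report that no $(T,B)$-schedule exists.

By induction, every stored record has the stated meaning, so the record in Step 4 gives a plan. The next lemma shows that sparse vectors suffice.

**Lemma 5.** *If a plan without inversions exists, then Algorithm A2 stores the record sought in Step 4.*

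**Proof.** Fix such a plan, and let $\pi(u)$ be the box of piece $u$. We first claim that
$$u<u',\quad t_u\le\pi(u')<\pi(u)\quad\Longrightarrow\quad\pi(u)\in\bigl(\pi(u'),\pi(u')+\Delta\bigr)\cup\bigl(R_{u'}-\Delta,R_{u'}\bigr]. \tag{6}$$
We have $\pi(u)\le R_u\le R_{u'}$. So if the conclusion fails, then $\pi(u')+\Delta\le\pi(u)\le R_{u'}-\Delta$. Since $t_u<H$, we also have $t_u=L_u+\Delta$. Thus
$$L_u+\Delta\le\pi(u')\le R_u-\Delta\qquad\text{and}\qquad L_{u'}+\Delta\le\pi(u)\le R_{u'}-\Delta .$$
By (5), the two pieces form an inversion. This proves (6).

For each $h$, mark $0$, $H$ and every box containing a piece greater than $h$. For consecutive marks $x<y$, the plan defines a record $(x,y,h,z,Q,Q')$. An entry of $z$ can be nonzero only at a box outside $(x,y]$ that holds a piece of $U=U(x,y,h)$, or at a box inside $(x,y]$ that holds a piece not in $U$. There are four cases for such a piece $u$.

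- If $u\in U$ and $\pi(u)\le x$, then $\pi(u)\ge t_u-\Delta>x-\Delta$.
- If $u\in U$ and $\pi(u)>y$, apply (6) with a fixed piece $u'>h$ in box $y$. This leaves at most $2\Delta$ boxes.
- If $\pi(u)\in(x,y]$, $u\le h$ and $t_u\le x$, apply (6) with a fixed piece $u'>h$ in box $x$. This again leaves at most $2\Delta$ boxes.
- If $\pi(u)\in(x,y]$, and either $u>h$ or $t_u>y$, then $\pi(u)>y-\Delta$.

Altogether at most $6\Delta$ entries are nonzero, so $z$ is sparse.

Passing from $h$ to $h-1$ adds at most one mark, namely $\pi(h)$. Each of these records therefore arises in Step 3 from one or two of the records for $h-1$. Those for $h=0$ are found in Step 2, so all of them are stored. The one for $h=\bar h$ is the record sought. □

**Theorem 3.** *When $c_{ij}=a_iw_j+b_j$ with $a_i,w_j,b_j\ge0$, there is, for every fixed $\varepsilon>0$, a polynomial time $(1+\varepsilon,1+\varepsilon)$-test and a polynomial time $(1+\varepsilon,1+\varepsilon)$-approximation for LEX$(C_{\max},MMC)$.*

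**Proof.** If a $(T,B)$-schedule exists, Algorithm A2 finds a plan by Lemmas 3 and 5. Whenever it finds a plan, Lemma 4 gives a schedule within a factor $1+O(\varepsilon)$ of both bounds, with an absolute implied constant. For fixed $\varepsilon$, there are polynomially many pieces, boxes, states and sparse vectors, so the running time is polynomial. Rescaling $\varepsilon$ and using the search of Section 2 completes the proof. □

## 5. Conclusions

We have studied the makespan together with the maximum machine cost. A bound on the total cost can be added to the makespan problem without losing the factor 2. Theorem 1 shows that, unless P = NP, this fails for a bound on the cost of each machine, even when that bound may itself be doubled. Table 1 summarizes the results.

**Table 1.** Factors for a given deadline and budget.

| Cost $c_{ij}$ | This paper | Earlier bounds |
|---|---|---|
| Arbitrary, NP-hardness | $(2+\delta,\,2+\delta)$ | $(2-\varepsilon,\,2-\varepsilon)$ |
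| Arbitrary, algorithm | $(2+t,\,3-t)$, including $(5/2,\,5/2)$ | $(2,3)$ and $(3,2)$ by standard rounding |
| $a_iw_j+b_j$ | $(1+\varepsilon,\,1+\varepsilon)$ | $(1+\varepsilon,\,1+\varepsilon)$ for $c_{ij}=c_j$ |

The test of Theorem 3 does not extend to sums of two arbitrary products unless P = NP. If job $j$ is restricted to the machines $l_j\le i\le u_j$, the makespan has no polynomial time approximation scheme unless P = NP (Maack & Jansen, 2020). The costs $c_{ij}=(5n)^{l_j-i}+(5n)^{i-u_j}$ with $B=2n$ enforce exactly these restrictions.

For arbit
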